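# Age of Information under Arbitrarily Drifting Channels without Learning: A 4/π Guarantee for Coupled Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider $K$ sources that share one transmission per slot, each over its own channel with an unknown, time-varying success probability. Existing learning schedulers estimate these probabilities, and their Age of Information (AoI) guarantees deteriorate as the channels vary faster. We analyze a rule that estimates nothing: it serves each source with probability proportional to its weighted age. For every sequence of success probabilities, its cumulative AoI is at most twice the sum of the optimal steady-state AoIs for the probabilities of the individual slots. When the probabilities and weights are bounded away from zero, the factor improves to $4/\pi+o(1)\approx1.273$ as $K\to\infty$, still with no limit on the variation. This constant is exact for the rule. Under a sublinear variation budget, the same factors hold asymptotically against the finite-horizon oracle. The main tool is a sharp inequality for time-inhomogeneous renewal processes.

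**Index Terms**—Scheduling, Age of Information, non-stationary channel, proportional fairness, Lyapunov functional.

## I. INTRODUCTION

A scheduler that keeps many sources fresh has to balance how old each source is against how reliable its channel is. Age of Information (AoI) measures the outcome. In mobile networks the reliabilities are unknown and keep changing, so it matters how much a scheduler really needs to know about them.

For known, constant channels, the best stationary randomized policy was shown in [3] to be within a factor 2 of optimal. This was extended to general interference constraints in [4]. With one transmission per slot, 2 is the best guarantee recorded in [5], and we know of no better published one. Asymptotic optimality of Whittle's index was studied in [6] for known, constant channels when the number of simultaneous transmissions grows with the network. Serving the oldest source needs no channel knowledge, but it can be worse than optimal by an unbounded factor [3], [5]. For adversarial channel states, its competitive ratio was bounded by $O(K^2)$ in [7].

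Wang, Zhang, Cheng and Zhao [1] studied unknown channels with total variation at most $V_T$. They distinguished *decoupled* systems, where any source may use any channel, from *coupled* systems, where each source has its own. For coupled systems, their later paper [2] gives an optimistic scheduler with regret $\tilde O(p^{-K}K^{7/3}QV_T^{1/3}T^{2/3})$. Here $p$ bounds the success probabilities from below, and the age cap $Q$ is exponential in $K$. That scheduler knows $V_T$ and plans over $Q^K$ states. Its bound falls below the order $K^2T$ of the AoI itself only if $V_T/T$ is exponentially small in $K$.

We show that a coupled system can be scheduled within a small constant of optimal without learning, however fast its channels change. The contributions are as follows.

- For every $K$, horizon and channel sequence, age-proportional scheduling is within a factor 2 of the slot-by-slot optimum (Theorem 3). There is no additive term and no lower bound on the success probabilities. The underlying inequality holds under arbitrary interference constraints.
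- Our main result (Theorem 4) lowers the factor to $4/\pi+O(K^{-1/3}\log^3K)$, uniformly over all channel sequences with values in $[p,1]$. Under the drift assumption of [1], the guarantee carries over to the oracle (Corollary 1).
- The constant $4/\pi$ is exact for this rule (Theorem 5). If the channels may react to the scheduler, the rule is exactly minimax among all policies, relative to the randomized benchmark (Theorem 6). Decoupled systems admit no universal constant.

The rule has antecedents. It was shown in [8] that optimal static attempt probabilities are proportional to weighted *long-run average* ages. Channel access driven by instantaneous ages appears in [9]. Age-weighted sharing and proportional fairness [10] are used in non-clairvoyant job scheduling [11], [12]. The renewal process of Section III, with a constant coefficient, underlies the constant $2/\sqrt\pi$ in random interval packing [13]. Our contribution is the analysis under unknown, arbitrarily varying rates.

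Section II gives the model. Section III proves the single-source inequality, and Section IV applies it to coupled systems. Section V establishes the limits of the guarantees, and Section VI concludes.

## II. SYSTEM MODEL

### A. Source Model

There are $K\ge2$ sources with weights $w_i>0$, and each always holds a fresh packet. In slot $t$ the scheduler selects at most one source. Let $d_i(t)\in\{0,1\}$ indicate a delivery from source $i$. The ages satisfy
$$h_i(1)=1,\qquad h_i(t+1)=h_i(t)+1-d_i(t)h_i(t).$$

### B. Drifting Channel Model

Sources and channels are coupled. A transmission of source $i$ in slot $t$ succeeds, independently of the past, with probability $\mu_i(t)\in(0,1]$, called its service rate. Except in Section V-B, the rates form an arbitrary sequence fixed in advance. The following assumptions are used only where stated.

**Assumption 1** (Variation budget). $\sum_{t<T}\max_i|\mu_i(t+1)-\mu_i(t)|\le V_T$.

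**Assumption 2** (Bounded parameters). All $\mu_i(t)$ and $w_i$ lie in $[p,1]$, where $p>0$.

The setting of [1] has $w_i=1$ and $V_T=T^\alpha/K$ with $\alpha<1$. Throughout, $C$ denotes a constant that depends only on $p$ and may change from line to line.

### C. Performance Metrics

Let $H(t)=\sum_iw_ih_i(t)$. The cumulative AoI of a policy is $J(T)=\mathbb E\sum_{t=1}^TH(t)$. We use two benchmarks.

The *oracle* value $J^*(T)$ is the smallest cumulative AoI of a policy that knows the whole rate sequence, as in [1], [2].

The *slot-by-slot optimum* is $F(T)=\sum_{t\le T}f(\mu(t))$. Here $f(\mu)$ is the smallest long-run average of $\mathbb EH$ over all policies when the rates are known and constantly equal to $\mu$. This is the usual benchmark for dynamic regret in non-stationary Markov decision processes [14].

Both are related to
$$A(t)=\Big(\sum_i\sqrt{w_i/\mu_i(t)}\Big)^2=\min_{y>0,\ \sum_iy_i\le1}\ \sum_i\frac{w_i}{\mu_i(t)y_i},\tag{1}$$
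the steady-state AoI of the best stationary randomized policy for the rates $\mu(t)$.

### D. Problem Formulation

The scheduler sees the weights and ages. It does not know the rates, $p$, $V_T$ or $T$. The goal is a ratio to the benchmarks that stays close to one in large networks.

## III. AGE-PROPORTIONAL TRANSMISSION FOR A SINGLE SOURCE

Fix positive numbers $k_1,k_2,\dots$. The *reference chain* $Z(t)$ moves from age $h$ to age $1$ in slot $t$ with probability $1-e^{-k_th}$, and otherwise to age $h+1$.

If $k_t\equiv k$ is small, its stationary law is approximately half-normal, with mean $\sqrt{2/(\pi k)}$. We show that, up to a constant per slot, no variation of $k_t$ pushes the cumulative age above the sum of these means.

### A. A Lyapunov Functional on Age Distributions

For $z\ge0$, let $\varphi(z)=\sqrt{2/\pi}\,e^{-z^2/2}$, $G_{-1}=\varphi$ and $G_j(z)=\int_z^\infty G_{j-1}$. Integration by parts gives
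$$(j+1)G_{j+1}=G_{j-1}-zG_j,\qquad j\ge0.\tag{2}$$
Hence $zG_j\le G_{j-1}$ and $3G_3\le G_1$. At $z=0$, the functions $G_0,\dots,G_4$ equal $1,\ \varphi(0),\ \frac12,\ \frac13\varphi(0),\ \frac18$.

Substitute $u=G_0(z)\in(0,1]$, and let a prime denote $d/du=-\varphi^{-1}d/dz$. Define
$$\gamma=\frac{2G_1}{\varphi},\qquad a=\frac{4G_3}{\varphi},\qquad b=\frac{2(G_2+zG_1)}{\varphi^2}.$$
By (2), $(G_j/\varphi)'=(j+1)G_{j+1}/\varphi^2$, and
$$2b=\gamma'+\frac{2\gamma z}{\varphi},\qquad b'=-\frac{\gamma z^2}{\varphi^2},\qquad(\gamma-a)'=\frac{az}{\varphi}.\tag{3}$$
The function $\gamma$ increases in $u$, and $\int_0^1\gamma\,du=2G_2(0)=1$. At $u=1$ we have $\gamma-a=2/3$ and $b=\pi/2$. As $u\to0$, the quantities $\gamma$, $a$ and $bu^2$ tend to zero, because $G_j/\varphi\le z^{-j-1}$.

For a bounded random variable $Z\ge0$, let $Q$ be its nonincreasing quantile function and $S(u)=\int_0^uQ$. Put
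$$m=\int_0^1Q\,du=\mathbb EZ,\qquad L=\int_0^1\gamma Q\,du,\qquad B=\int_0^1Q\,(\gamma S)'\,du.$$
The Lyapunov functional will be $\frac38L^2$, and $B$ will be the rate at which deliveries reduce $L$.

**Lemma 1.** $B\ge\frac\pi2m^2+3\left(L-\frac23m\right)^2$.

*Proof.* We complete the square, as in Jacobi's treatment of the second variation. Let $\rho=Q-zS/\varphi$, a bounded function. Expanding and using (3),
$$Q(\gamma S)'=\gamma\rho^2+(bS^2)',\qquad \gamma Q=a\rho+\big((\gamma-a)S\big)'.$$
Since $S(u)=O(u)$ and $S(1)=m$, integration gives
$$B=\frac\pi2m^2+\int_0^1\gamma\rho^2\,du,\qquad L-\frac23m=\int_0^1a\rho\,du.$$
The claim follows from the Cauchy–Schwarz inequality and
$$\int_0^1\frac{a^2}{\gamma}\,du=8\int_0^\infty\frac{G_3^2}{G_1}\,dz\le\frac83G_4(0)=\frac13.\qquad\square$$

**Lemma 2.** *For every $k>0$,*
$$m+\tfrac34L-\tfrac34kLB\le\sqrt{2/(\pi k)}.$$

*Proof.* Apply the AM–GM inequality to $\frac34kLB$ and two copies of $\frac12\sqrt{2/(\pi k)}$. It then suffices to show
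$$LB\ge\frac{8\pi}{81}\Big(m+\frac34L\Big)^3.\tag{4}$$
The case $m=0$ is trivial, so by homogeneity let $m=1$.

Suppose first that $L\ge1/4$, and write $L=2r/3$ with $r\ge3/8$. By Lemma 1,
$$LB\ge\frac{\pi r}3+\frac{8r}9(r-1)^2.$$
Since $(2+r)^3=27r+(r+8)(r-1)^2$, the right side of (4) equals
$$\frac{\pi r}3+\frac{\pi(r+8)}{81}(r-1)^2.$$
So (4) follows from $72r\ge\pi(r+8)$, which holds for $r\ge3/8$.

Now suppose that $L<1/4$. Put $\theta=1/(2L)>2$ and $I=\int_0^1(1-\theta\gamma)_+^2\gamma^{-1}du$. Since $\gamma'\ge0$, we have $B\ge\int\gamma Q^2$. Therefore
$$\frac12=\int_0^1(1-\theta\gamma)Q\,du\le\sqrt{BI},\qquad\text{so}\qquad LB\ge\frac1{8\theta I}.$$
By (2), $\varphi=(1+z^2)G_1+2zG_2\le(3+z^2)G_1$, so $v=1/\gamma$ is at most $(3+z^2)/2$. Using $\theta(v-\theta)\le v^2/4$,
$$\theta I=\int_0^1\frac{\theta(v-\theta)_+^2}{v}\,du\le\int_0^1\frac{v(v-2)_+}4\,du\le\frac1{16}\int_1^\infty(z^2+3)(z^2-1)\varphi\,dz.$$
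The last expression equals $(6\varphi(1)+2G_0(1))/16$. It is less than $0.23$, because $\varphi(1)<0.49$ and $G_0(1)<0.32$. Thus $LB>0.54$, while the right side of (4) is at most $\frac{8\pi}{81}(\frac{19}{16})^3<0.53$. $\square$

### B. AoI Upper Bound for the Reference Chain

**Theorem 1.** *If $Z(1)=1$, then for every positive sequence $(k_t)$ and every $T$,*
$$\sum_{t=1}^T\mathbb EZ(t)\le\sum_{t=1}^T\sqrt{\frac2{\pi k_t}}+\frac{11}8T.$$

*Proof.* Split slot $t$ into two phases. In the first, an auxiliary clock $\tau$ runs from $0$ to $k_t$, and an age $h$ jumps to $0$ at rate $h$. In the second, the age increases by one. Together they reproduce one step of the chain.

During the first phase, let $u_j=\Pr(Z>j)$ for integers $j\ge0$. Then $Q=\sum_j\mathbf 1_{[0,u_j)}$, a finite sum, and
$$\frac{du_j}{d\tau}=-\mathbb E[Z;Z>j]=-S(u_j).$$
Since $L=\sum_j\int_0^{u_j}\gamma$, we obtain $dL/d\tau=-\sum_j\gamma(u_j)S(u_j)=-B$.

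Both $m$ and $L$ decrease during this phase. Let $m^+$ and $L^+$ be their final values. By Lemma 2,
$$k_t\frac d{d\tau}\Big(\frac38L^2\Big)=-\frac34k_tLB\le\sqrt{\frac2{\pi k_t}}-m^+-\frac34L^+.$$
Write $m_t,L_t$ for the values at $Z(t)$. The second phase gives $m_{t+1}=m^++1$ and $L_{t+1}=L^++1$. Integrating over $\tau$ therefore yields
$$m_{t+1}+\frac38\big(L_{t+1}^2-L_t^2\big)\le\sqrt{\frac2{\pi k_t}}+\frac{11}8.$$
Sum over $t<T$, and use $m_1=L_1=1\le L_T$. $\square$

We also need to bound the effect of one delivery on the future.

**Lemma 3.** *Suppose $k_t\ge\kappa>0$ for all $t$. Start two reference chains in the same slot, at ages $h+1$ and $1$, where $h\ge1$. Over any horizon, their expected cumulative ages differ by at most $h+(1+\log h)/\kappa$.*

*Proof.* Couple the first phases as follows. From ages $y$ and $y+g$, both chains jump to $0$ at rate $y$, and the older one alone jumps at rate $g$. The gap $g$ thus becomes $0$ at rate $y$ and becomes $y$ at rate $g$. Its drift is $-g^2$, so $\mathbb Eg$ is nonincreasing. The second phase leaves $g$ unchanged.

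Let $\Xi(0)=0$ and $\Xi(g)=1+\log g$ for $g\ge1$. For $y,g\ge1$, the drift of $\Xi$ is at most $-y+g\log(y/g)\le-g$. The bound $-g$ also holds if $y=0$ or $g=0$. Writing $g_t$ for the gap in slot $t$, we get
$$\kappa\,\mathbb Eg_{t+1}\le\mathbb E\,\Xi(g_t)-\mathbb E\,\Xi(g_{t+1}).$$
Sum this inequality and add the initial gap $h$. $\square$

## IV. SCHEDULING FOR COUPLED MULTI-SOURCE SYSTEMS

### A. Lower Bound on the Benchmarks

The first statement below is the square-root bound of [3]. The second extends it to drifting rates.

**Theorem 2.** *For all rates and weights, $F(T)\ge\frac12\sum_{t\le T}A(t)$. Under Assumptions 1 and 2,*
$$J^*(T)\ge\frac12\sum_{t\le T}A(t)-CK^3(1+V_T).$$

*Proof.* Let $X_i(t)=\sqrt{A(t)/(w_i\mu_i(t))}$, so that $\sum_iw_iX_i=A$ and $w_i\mu_iX_i^2=A$. Define
$$\Phi_t(h)=\frac12\sum_iw_i\big(X_i(t)+1-h_i\big)_+^2.$$
Without a delivery, the $i$th term changes in one slot by at most $w_i(h_i-X_i)$. A delivery adds at most $w_iX_i^2/2$ more. So under any policy,
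$$\mathbb E\Phi_t(h(t+1))-\mathbb E\Phi_t(h(t))\le\mathbb EH(t)-\tfrac12A(t).\tag{5}$$
For constant rates, (5) telescopes and gives $f(\mu)\ge A/2$. This proves the first claim.

Under Assumption 2, we have $\Phi_1\le CK^3$ and
$$\Phi_{t+1}(h)-\Phi_t(h)\le\frac12\sum_i\left|\frac{A(t+1)}{\mu_i(t+1)}-\frac{A(t)}{\mu_i(t)}\right|\le CK^3\max_i|\mu_i(t+1)-\mu_i(t)|.$$
Summing (5) and using $\Phi_T\ge0$ proves the second claim. $\square$

### B. Age-Proportional Scheduling and a Bound for Every Network

> **Algorithm 1** Age-Proportional Scheduling (AP)
>
> **Input:** weights $w_1,\dots,w_K$
>
> In each slot $t$, select source $i$ with probability $x_i(t)=w_ih_i(t)/H(t)$.

The rule extends to other interference models. Let $\mathcal X_t\subseteq[0,1]^K$ be the set of feasible vectors of collision-free transmission probabilities in slot $t$. Assume that it is fixed in advance, compact, and contains a positive vector. *Generalized AP* chooses
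$$x(t)\in\arg\max_{x\in\mathcal X_t}\sum_iw_ih_i(t)\log x_i.$$
When $\mathcal X_t$ is the simplex, this is Algorithm 1.

**Theorem 3.** *For all rates, weights and horizons, and every deterministic sequence of positive vectors $y(t)\in\mathcal X_t$, generalized AP satisfies*
$$J(T)\le\sum_{t\le T}\sum_i\frac{w_i}{\mu_i(t)y_i(t)}.$$
*In particular, Algorithm 1 satisfies $J^{\rm AP}(T)\le\sum_{t\le T}A(t)\le2F(T)$.*

The proof uses a Lyapunov function of the mean ages. This function does not involve the rates, so changing them costs nothing.

*Proof.* Fix $t$. Put $m_i=\mathbb Eh_i(t)$ and $r_i=\mu_i\,\mathbb E[h_ix_i]\in(0,m_i]$. The next mean age is $m_i+1-r_i$. Since $r-1-\log r\ge(r-1)^2/(2\max\{1,r\})$ and $m_i\ge\max\{1,r_i\}$,
$$\tfrac12(m_i+1-r_i)^2-\tfrac12m_i^2\le-m_i\log r_i.\tag{6}$$
By the choice of $x$, and by Jensen's inequality under the density $h_i/m_i$,
$$0\le\sum_iw_i\,\mathbb E\Big[h_i\log\frac{x_i}{y_i}\Big]\le\sum_iw_im_i\log\frac{r_i}{m_i\mu_iy_i}.$$
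Together with (6), this shows that $\frac12\sum_iw_im_i^2$ grows in slot $t$ by at most
$$\sum_iw_im_i\log\frac1{m_i\mu_iy_i}\le\sum_i\frac{w_i}{\mu_iy_i}-\mathbb EH(t).$$
Sum over $t$. The mean ages start at their minimum value $1$, which gives the first claim. The second follows from (1) and Theorem 2. $\square$

### C. The 4/π Upper Bound

**Theorem 4.** *Under Assumption 2, for every rate sequence and every $T\ge K$,*
$$J^{\rm AP}(T)\le\frac2\pi\sum_{t\le T}A(t)+CK^{5/3}T\log^3K.$$
*Consequently,*
$$J^{\rm AP}(T)\le\Big(\frac4\pi+\frac{C\log^3K}{K^{1/3}}\Big)F(T).$$

Source $i$ resembles a reference chain with $k_t=w_i\mu_i(t)/H(t)$, but $H(t)$ is random and depends on that source. Since Theorem 1 holds for *every* coefficient sequence, we do not need $H(t)$ to concentrate. It suffices to approximate $H$ from a small family of deterministic sequences and to make the comparison uniformly over that family.

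We may assume $K\ge6$, because Theorem 3 covers smaller $K$ after enlarging $C$.

**Lemma 4.** *Under Assumption 2, every policy has $H(t)\ge\frac p2K\min\{t,K\}$. Algorithm 1 also satisfies*
$$\mathbb E\exp\Big(\frac{p^2H(t)}{3K^2}\Big)\le2,\qquad\mathbb E\sum_ix_i(t)^2\le\frac CK.$$

*Proof.* Ages smaller than $t$ are distinct, so the $j$th smallest age is at least $\min\{j,t\}$. This gives the lower bound.

Let $\eta=p^2/K$, $e^\theta=1+\eta/2$ and $\Theta(t)=K^{-1}\sum_ie^{\theta h_i(t)}$. We have $\mu_ix_i\ge p^2h_i/\sum_jh_j$. Chebyshev's sum inequality then gives $\sum_i\mu_ix_i(e^{\theta h_i}-1)\ge p^2(\Theta-1)$, and so
$$\mathbb E\Theta(t+1)\le(1+\eta/2)\big((1-\eta)\mathbb E\Theta(t)+\eta\big).$$
By induction, $\mathbb E\Theta(t)\le2$. Since $\theta\ge\eta/3$, convexity gives the exponential bound.

It also follows that $\mathbb E\sum_ih_i^2\le CK^3$. With the lower bound on $H$, this proves the last claim for $t\ge K$. For $t<K$, use $h_i\le t$ instead. $\square$

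Set $\delta=K^{5/3}$, $\bar H=6p^{-2}K^2\log K$ and $\tilde H(t)=\min\{H(t),\bar H\}$. Define a random sequence $\hat\lambda$ as follows. If $t>1$ and $\hat\lambda(t-1)\in[\tilde H(t),\tilde H(t)+3\delta]$, keep that value. Otherwise, update $\hat\lambda(t)$ to the multiple of $\delta$ in $[\tilde H(t)+\delta,\tilde H(t)+2\delta)$. Thus
$$\tilde H(t)\le\hat\lambda(t)\le\tilde H(t)+3\delta.\tag{7}$$

The process $\tilde H$ starts at most at $K$ and rises by at most $K$ per slot, so its total variation is at most $2KT$. It moves by more than $\delta$ between updates. Hence $\hat\lambda$ belongs to the deterministic set $\mathcal N$ of sequences that have at most $n=\lfloor3TK^{-2/3}\rfloor$ constant pieces and take values in the multiples of $\delta$ in $(0,2\bar H]$. Counting change points and values gives
$$\log|\mathcal N|\le n\log\frac{eT}n+n\log\frac{2\bar H}\delta\le CTK^{-2/3}\log K.\tag{8}$$

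For $\lambda\in\mathcal N$, put $q_i^\lambda(t,h)=1-\exp(-w_i\mu_i(t)h/\lambda(t))$.

**Lemma 5.** *Under Assumption 2, run Algorithm 1 with $T\ge K\ge6$. For each $\lambda\in\mathcal N$, let $\Delta_i^\lambda(t,h)$ be deterministic numbers with $|\Delta_i^\lambda(t,h)|\le D(1+h/\bar H)$. Define*
$$\mathcal E^\lambda=\sum_{t\le T}\sum_i\Delta_i^\lambda(t,h_i(t))\big[d_i(t)-q_i^\lambda(t,h_i(t))\big].$$
*Then $\mathbb E|\mathcal E^{\hat\lambda}|\le CDTK^{-1/3}\log K$.*

*Proof.* Call a slot *regular* if $H(t)\le\bar H$. In such a slot $h_i\le\bar H/p$, so $|\Delta_i^\lambda|\le CD$. There we split
$$d_i-q_i^\lambda=(d_i-\mu_ix_i)+(\mu_ix_i-q_i^\lambda).$$

For fixed $\lambda$, the first parts sum to a martingale. Its increments are bounded by $CD$, because $\sum_id_i\le1$ and $\sum_i\mu_ix_i\le1$. By the Azuma–Hoeffding inequality, a union bound and (8), the expected maximum over $\mathcal N$ of its absolute value is at most
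$$CD\sqrt{T\log(2|\mathcal N|)}\le CDTK^{-1/3}\log K.$$

For the second parts, take $\lambda=\hat\lambda$. By (7) and $s-s^2/2\le1-e^{-s}\le s$,
$$0\le\mu_ix_i-q_i^{\hat\lambda}\le\frac{3\delta x_i}H+\frac{x_i^2}2.$$
By Lemma 4, their expected total contribution is at most
$$CD\Big(K^{2/3}\big(\log K+T/K\big)+T/K\Big)\le CDTK^{-1/3}\log K.$$

In a slot that is not regular, $|\Delta_i^{\hat\lambda}|\le CDH/\bar H$. Also $\hat\lambda\ge\bar H$, so $\sum_i(d_i+q_i^{\hat\lambda})\le2H/\bar H$. Lemma 4 gives $\Pr(H>\bar H)\le2K^{-2}$ and $\mathbb E(H/\bar H)^4\le C$. By the Cauchy–Schwarz inequality, these slots contribute at most $CDT/K$ in expectation. $\square$

*Proof of Theorem 4.* For $\lambda\in\mathcal N$, take the reference chain with $k_t=w_i\mu_i(t)/\lambda(t)$, and define
$$W_i^\lambda(t,h)=w_i\,\mathbb E\Big[\sum_{s=t}^TZ(s)\,\Big|\,Z(t)=h\Big],\qquad W_i^\lambda(T+1,\cdot)=0.$$
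Let $\Delta_i^\lambda(t,h)=W_i^\lambda(t+1,h+1)-W_i^\lambda(t+1,1)$. The reference chain and the actual ages satisfy, respectively,
$$W_i^\lambda(t,h)=w_ih+W_i^\lambda(t+1,h+1)-q_i^\lambda(t,h)\Delta_i^\lambda(t,h),$$
$$W_i^\lambda(t+1,h_i(t+1))=W_i^\lambda(t+1,h_i(t)+1)-d_i(t)\Delta_i^\lambda(t,h_i(t)).$$
Subtract and telescope. On every sample path and for every $\lambda\in\mathcal N$,
$$\sum_{t\le T}H(t)=\sum_iW_i^\lambda(1,1)-\mathcal E^\lambda.\tag{9}$$
By Theorem 1,
$$\sum_iW_i^\lambda(1,1)\le\sum_{t\le T}\sqrt{\frac{2A(t)\lambda(t)}\pi}+\frac{11}8KT\le\sum_{t\le T}\Big(\frac{A(t)}\pi+\frac{\lambda(t)}2\Big)+\frac{11}8KT.\tag{10}$$

Apply Lemma 3 with $\kappa=p^2/(2\bar H)$, and use $\log h\le\log\bar H+h/\bar H$. This verifies the hypothesis of Lemma 5 with $D=CK^2\log^2K$. Now put $\lambda=\hat\lambda$ in (9) and (10), use $\hat\lambda\le H+3\delta$, and take expectations:
$$J^{\rm AP}(T)\le\frac1\pi\sum_{t\le T}A(t)+\frac12J^{\rm AP}(T)+CK^{5/3}T\log^3K.$$
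This is the first claim. The second follows from Theorem 2 and $A(t)\ge pK^2$. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, for $T\ge K$,*
$$\frac{J^{\rm AP}(T)}{J^*(T)}\le\min\Big\{2,\ \frac4\pi+\frac{C\log^3K}{K^{1/3}}\Big\}+\frac{CK(1+V_T)}T.$$

*Proof.* Combine Theorems 2–4 with $J^*(T)\ge pK^2T/4$, which follows from Lemma 4. $\square$

For the budget $V_T=T^\alpha/K$ of [1], the last term is $C(K/T+T^{\alpha-1})$. It vanishes as soon as $T/K\to\infty$. The budget enters only through the lower bound on the oracle.

## V. LIMITS OF THE GUARANTEES

### A. Exactness of the Constant

**Theorem 5.** *Let $w_i=\mu_i(t)=1$ and $T\ge K^2$. As $K\to\infty$, both $J^{\rm AP}(T)/J^*(T)$ and $J^{\rm AP}(T)/F(T)$ tend to $4/\pi$.*

*Proof.* The upper bounds are Theorem 4 and Corollary 1. Round robin shows that $J^*(T)$ and $F(T)$ are at most $K(K+1)T/2$. It remains to prove $J^{\rm AP}(T)\ge(2/\pi-o(1))K^2T$.

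For $\lambda\in\mathcal N$, define
$$U^\lambda(t,h)=\sum_{s=t}^T\exp\Big(-\sum_{r=t}^{s-1}\frac{h+r-t}{\lambda(r)}\Big).$$
Since $\lambda\le2\bar H$, we have $U^\lambda\le CK\sqrt{\log K}$. Also
$$U^\lambda(t,h)=1+(1-q_i^\lambda(t,h))\,U^\lambda(t+1,h+1).$$
Take $\Delta_i^\lambda(t,h)=U^\lambda(t+1,h+1)$. Exactly one delivery occurs per slot, so telescoping $\sum_iU^\lambda(t,h_i(t))$ gives
$$KT=KU^\lambda(1,1)+\sum_{t\le T}U^\lambda(t+1,1)-\mathcal E^\lambda.\tag{11}$$

Let $\xi$ be a unit exponential variable. Let $Y_s$ count the $t\le s$ with $\sum_{r=t}^s(r-t+1)/\lambda(r)<\xi$. Then
$$\sum_tU^\lambda(t,1)\le T+\mathbb E_\xi\sum_{s\le T}Y_s.$$
For fixed $s$, the counted values $s-t+1$ are distinct, so they sum to at least $Y_s^2/2$. For fixed $t$, the counted terms $(s-t+1)/\lambda(s)$ sum to at most $\xi$. Hence $\sum_sY_s^2/\lambda(s)\le2\xi T$. The Cauchy–Schwarz inequality and $\mathbb E\sqrt{2\xi}=\sqrt{\pi/2}$ give
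$$\sum_tU^\lambda(t,1)\le T+\Big(\frac\pi2T\sum_s\lambda(s)\Big)^{1/2}.$$
Insert this in (11) with $\lambda=\hat\lambda$. By Lemma 5, (7) and Jensen's inequality,
$$(1-o(1))KT\le\Big(\frac\pi2T\big(J^{\rm AP}(T)+3\delta T\big)\Big)^{1/2}.$$
Since $\delta=o(K^2)$, the claim follows. $\square$

### B. Channels That React to the Scheduler

Now let $\mu(t)$ depend on the selections and outcomes before slot $t$, with no lower bound on the rates. Then $A(t)$ is random.

**Theorem 6.** *For reactive rates, $J^{\rm AP}(T)\le2\,\mathbb E\sum_{t\le T}A(t)$. For every $K$, all weights and every policy that does not observe the rates, there are reactive rates with*
$$\liminf_{T\to\infty}\frac{J(T)}{\mathbb E\sum_{t\le T}A(t)}\ge2.$$

*Proof.* Under Algorithm 1, the conditional drift of $\sum_iw_i(h_i-1)^2$ is at most
$$2H-\frac1H\sum_i\frac{\mu_i}{w_i}(w_ih_i)^3\le2H-\frac{H^2}A\le4A-2H,$$
where the first inequality is Hölder's. Summing proves the upper bound.

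For the lower bound, let $x_i(t)$ be the conditional probability that the policy selects $i$, given past selections and outcomes. Set $1/\mu_i(t)=2+x_i(t)h_i(t)/2$. By the Cauchy–Schwarz inequality,
$$\sqrt{A(t)}\le\sum_i\sqrt{2w_i}+\sqrt{H(t)/2}.$$
It therefore suffices to show that $J(T)/T\to\infty$.

A source of age $j$ is delivered with probability at most $2/(j+4)$. Suppose $J(T)/T$ is bounded along a subsequence. The time-averaged laws of $h_1$ then have a limit point $\nu$ that is a probability law with finite mean. It satisfies $\nu_{j+1}\ge\frac{j+2}{j+4}\nu_j$. This forces $\nu_j=\Omega(j^{-2})$, contradicting the finite mean. $\square$

### C. The Roles of Coupling and of the Variation Budget

Take $K$ sources of unit weight and $K$ channels. Independently in each slot, give one uniformly random channel rate $1$ and the others rate $p$. A policy that does not know the rates succeeds with probability $\bar\mu=p+(1-p)/K$ whichever channel it uses. By Theorem 2, its long-run AoI, averaged over the rate sequences, is at least $K^2/(2\bar\mu)$.

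In a decoupled system, the slot-by-slot optimum for these rates is $K(K+1)/2$ per slot. Every such policy therefore loses a factor of at least $\frac14\min\{K,1/p\}$ in the long run. So Theorems 3 and 4 depend on the coupling.

In the coupled system, an oracle that always serves the pair with rate $1$ has expected AoI at most $K^2$ per slot. The same factor is then lost against the oracle. So Corollary 1, unlike Theorem 4, must contain a term that depends on the variation.

## VI. CONCLUSION

In a coupled system, the ages alone carry enough information about the channels to schedule well. Serving sources in proportion to their weighted ages is within a factor 2 of the slot-by-slot optimum in every network. In large networks with bounded parameters it is within $4/\pi+o(1)$, however the rates vary.

These are ratio guarantees. They do not give sublinear regret, so for fixed $K$ and slow enough drift the learner of [2] eventually does better. Two questions remain open. One is whether the factor $4/\pi$ holds for every finite $K$ without Assumption 2. The other is the best factor that a policy with memory can guarantee against arbitrary rate sequences fixed in advance.
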